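# The Exact Tradeoff between Regret and Label Complexity in Online Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives $T$ i.i.d. instances and must either buy or predict the label of each. Huang, Salgia, and Zhao showed that, under Tsybakov noise with parameter $\alpha$ and a bounded disagreement coefficient, $O(dT^{\frac{2-2\alpha}{2-\alpha}}\log^2T)$ labels suffice for bounded regret. We determine the minimax label complexity up to constant factors, for every VC class and along the whole tradeoff curve. At bounded regret and $\alpha<1$, it is $\Theta(T^{\frac{2-2\alpha}{2-\alpha}}(\log T)^{\frac{\alpha}{2-\alpha}})$. Under Massart noise ($\alpha=1$) there are exactly three orders: $\log T$ for finite classes, $\log T\log\log T$ for infinite classes with finite star number, and $\log^2T$ for all others. The conjectured $\Omega(\log^2T)$ lower bound therefore holds precisely when the star number is infinite. The order $\log T\log\log T$ is attained by a new algorithm that audits its own predictions. It is also the exact order for homogeneous linear separators under the uniform distribution.

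## I. Introduction

In online active learning, the instances $X_1,\dots,X_T$ arrive one at a time from an unknown distribution. For each of them the learner either queries the noisy label or makes a prediction and receives no feedback. Its regret is the number of wrong predictions in excess of those made by the Bayes classifier on the same rounds. The Bayes classifier is assumed to lie in a known class $\mathcal H$ of VC dimension $d$. We ask how many queries are needed to keep the expected regret within a budget $R$.

Huang, Salgia, and Zhao [1] answered this for bounded $R$ up to a factor $\log^2T$. Under Massart noise the label complexity is itself polylogarithmic, and their bounds are $\Omega(\log T)$ and $O(\log^2T)$. They conjectured that $\log^2T$ is necessary for infinite classes, and they left the full tradeoff curve open. This paper settles both questions.

### A. Previous Work on Active Learning

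*Offline active learning.* Disagreement-based learning goes back to [2], [3], and the disagreement coefficient $\theta$ to [4]. Localized analyses under Tsybakov noise are given in [5], [6], and lower bounds on the exponent in [7]. Hanneke and Yang [8] introduced the star number and showed that it is the worst-case value of $\theta$.

*Online active learning.* The OLA algorithm of [1] has regret at most $1/2$. With the tuning required by [1, Theorem 3], its label bound is of order
$$(\theta c_0)^{2/\alpha}\,d\,T^{\frac{2-2\alpha}{2-\alpha}}\log^2T,\tag{1}$$
where $c_0$ is the constant in the noise condition. The same power of $T$ appears in [9], [10]. The tradeoffs in [11], [12] charge mistakes on queried rounds too, so they concern a different regret. The feedback in [13] is the same as here, and the rates studied there are polynomial. Without noise, a class with star number $\mathfrak s$ can be handled with no mistakes and $O(\mathfrak s\log T)$ queries [14]. Extensions to streams with adversarial injections are studied in [15], [16]. We know of no earlier bound below $\log^2T$ at bounded regret for an infinite class under Massart noise.

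### B. Main Results

Put $R_0=T^{\frac{1-\alpha}{2-\alpha}}$. For $1/T\le R\le cT$, Theorem 4 gives the following orders for the minimax label complexity.

| Noise | Case | Budget $R$ | Bounded regret |
|---|---|---|---|
| $\alpha<1$ | $R\le R_0$ | $T^{\frac{2-2\alpha}{2-\alpha}}\big(\log\frac{eR_0}{R}\big)^{\frac{\alpha}{2-\alpha}}$ | $T^{\frac{2-2\alpha}{2-\alpha}}(\log T)^{\frac{\alpha}{2-\alpha}}$ |
| $\alpha<1$ | $R\ge R_0$ | $(T/R)^{2-2\alpha}$ | |
| $\alpha=1$ | $\mathcal H$ finite | $\log\frac TR$ | $\log T$ |
| $\alpha=1$ | $\mathcal H$ infinite, $\mathfrak s<\infty$ | $\log\frac TR\,\log\big(e+\frac{\log T}{R}\big)$ | $\log T\log\log T$ |
| $\alpha=1$ | $\mathfrak s=\infty$ | $\log^2\frac TR$ | $\log^2T$ |

*Algorithm design.* We use two algorithms. Tapered elimination is a standard disagreement-based scheme in which the confidence of each epoch is matched to the regret that its failure would cause. Audited elimination accepts a much larger failure probability and repairs its failures. In each epoch it checks its current hypothesis on a constant number of regions, and it widens its search when a check fails. Backtracking is familiar from noisy binary search [17] and from the RW-OLA algorithm of [1], and the radius update resembles probabilistic trust-region methods [18]. The new ingredient is the set of regions. When $\mathfrak s<\infty$, we show that $O(\mathfrak s)$ regions, found from unlabeled data, expose errors at all larger scales at once.

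*Analysis techniques.* Two potential functions show that audited elimination makes progress and that its failures cost little regret. The lower bounds use changes of measure in the style of [19], [20], together with a Ramsey argument from [21].

*Performance comparison.* At regret $1/2$, Theorem 2 replaces (1) by
$$\theta\,c_0^{\frac2{2-\alpha}}\,T^{\frac{2-2\alpha}{2-\alpha}}\big(d\log(e\theta)+\log T\big)^{\frac{\alpha}{2-\alpha}}.\tag{2}$$
The techniques behind (2) are those of [5], [6], and we claim little novelty for them. The main contributions are the $\log T\log\log T$ algorithm and the lower bounds that make every row of the table exact.

## II. Problem Formulation

### A. Instances and Hypotheses

The pairs $(X_t,Y_t)\in\mathcal X\times\{0,1\}$ are i.i.d. with law $\mathbb P$. We write $\phi$ for the marginal of $X$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. The class $\mathcal H$ has VC dimension $1\le d<\infty$ and satisfies the usual measurability conditions.

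A *star* of size $k$ consists of points $x_1,\dots,x_k$ and hypotheses $h_0,\dots,h_k\in\mathcal H$ such that $h_i(x_j)\ne h_0(x_j)$ if and only if $i=j$. The *star number* $\mathfrak s$ is the supremum of the sizes of stars. Thresholds have $\mathfrak s=2$, and intervals have $\mathfrak s=\infty$.

### B. Error Rate, Disagreement, and Bayes Optimizer

The Bayes classifier $h^*=\mathbb 1[\eta\ge1/2]$ belongs to $\mathcal H$. The excess error of $h$ is
$$\mathcal E(h)=\mathbb E\big[|2\eta(X)-1|\,\mathbb 1[h(X)\ne h^*(X)]\big].$$
Let $\mathcal D(h,g)=\{x:h(x)\ne g(x)\}$ and $\rho(h,g)=\phi(\mathcal D(h,g))$. For $V\subseteq\mathcal H$ let $\mathcal D(V)=\bigcup_{h,g\in V}\mathcal D(h,g)$. With $B(g,r)=\{h\in\mathcal H:\rho(h,g)\le r\}$, the disagreement coefficient at $g$ is
$$\theta(g)=\sup_{r>0}\phi\big(\mathcal D(B(g,r))\big)/r.$$
For every marginal and every $g\in\mathcal H$ we have $\theta(g)\le\mathfrak s$ [8].

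### C. Noise Condition

The Tsybakov condition with $\alpha\in(0,1]$ requires
$$\rho(h,h^*)\le c_0\,\mathcal E(h)^\alpha\quad\text{for every classifier }h.\tag{3}$$
For $\alpha=1$ this is the Massart condition $|2\eta(X)-1|\ge1/c_0$ almost surely. Fix $c_0\ge2$ and $\theta\ge2$. Let $\mathcal P$ be the set of distributions that satisfy $h^*\in\mathcal H$, condition (3), and $\theta(h^*)\le\theta$.

### D. Learning Policies and Performance Measure

A policy, possibly randomized, either queries ($\upsilon_t=1$) or predicts a label $\lambda_t$ ($\upsilon_t=0$). It makes $Q(T)=\sum_t\upsilon_t$ queries. Averaging over the unseen labels, its expected regret is
$$\mathbb E[\mathrm{Reg}(T)]=\sum_{t=1}^T\mathbb E\big[|2\eta(X_t)-1|\;\mathbb 1[\upsilon_t=0,\ \lambda_t\ne h^*(X_t)]\big].\tag{4}$$
Define $Q^*(T,R)$ as the infimum of $\sup_{\mathcal P}\mathbb E[Q(T)]$ over all policies with $\sup_{\mathcal P}\mathbb E[\mathrm{Reg}(T)]\le R$. As in [1, Theorem 3], policies may be tuned to the horizon and to the parameters of the model. We always take $0<R\le T$.

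Logarithms are natural unless a base is shown. The letter $C$ denotes absolute constants, and $C_\alpha$ denotes constants that depend only on $\alpha$.

## III. The Online Active Learning Algorithms

### A. The Basic Structure

Given a block of rounds with empirical error $\hat\epsilon$, define
$$\mathrm{Elim}(V,\varepsilon)=\Big\{h\in V:\hat\epsilon(h)\le\min_{h'\in V}\hat\epsilon(h')+\varepsilon/4\Big\}.$$
This set is nonempty and depends only on the labels of the instances in $\mathcal D(V)$. Let $\bar d=d\log(e\theta)$, and let $C_1\ge3$ be the constant of Corollary 1 below.

**Algorithm 1 (tapered elimination).** Set $J=\lceil\log_2(2T/R)\rceil$ and $\mathcal H_0=\mathcal H$. Define
$$\varepsilon_j=2^{-j},\quad r_j=c_0\varepsilon_j^\alpha,\quad \ell_j=3(J-j),\quad n_j=\Big\lceil \frac{C_1r_j(\bar d+\ell_j)}{\varepsilon_j^2}\Big\rceil,\quad M_j=\lceil2\theta r_jn_j\rceil.$$
Epoch $j=0,\dots,J-1$ lasts $n_j$ rounds.

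1. Query the first $M_j$ instances that fall in $\mathcal D(\mathcal H_j)$. Predict all others with a fixed member of $\mathcal H_j$.
2. If fewer than $M_j$ instances fell in $\mathcal D(\mathcal H_j)$, set $\mathcal H_{j+1}=\mathrm{Elim}(\mathcal H_j,\varepsilon_j)$. Otherwise set $\mathcal H_{j+1}=\mathcal H_j$.

After the last epoch, predict with a fixed member of $\mathcal H_J$. Both this algorithm and the next stop when the horizon is reached.

### B. Audit Design

Suppose that the current hypothesis $g$ is far from $h^*$, at an unknown distance. We want a few regions such that $g$ is wrong on a constant fraction of one of them.

**Definition 1.** The *audit number* $\sigma$ of $(\mathcal H,\phi)$ is the least positive integer with the following property. For every $g\in\mathcal H$ and $r>0$ there are at most $\sigma$ hypotheses $f_i\in\mathcal H$, each with $\rho(f_i,g)\ge r$, such that every $h\in\mathcal H$ with $\rho(h,g)\ge r$ satisfies
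$$\phi\big(\mathcal D(h,g)\cap\mathcal D(f_i,g)\big)\ge\phi\big(\mathcal D(f_i,g)\big)/\sigma\quad\text{for some }i.$$

**Proposition 1.** For every marginal, $\sigma\le2\mathfrak s$. For homogeneous linear separators in $\mathbb R^d$, $d\ge2$, under the uniform distribution on the sphere, $\sigma$ is at most an absolute constant.

The proof is in Appendix C. The second algorithm is designed for $\alpha=1$. It is given an integer $\kappa$ with
$$\kappa\ge\max\Big\{2,\ \sigma,\ \sup_{g\in\mathcal H}\theta(g)\Big\}.\tag{5}$$
If $\mathfrak s<\infty$, then $\kappa=2\mathfrak s$ works for every marginal. Let $d_\kappa=d\log(e\kappa)$ and
$$K=80\kappa c_0,\qquad\tau=\frac5K,\qquad N=\Big\lceil\log_{4/3}\frac{2T}R\Big\rceil,\qquad\delta=\Big(\frac{\min\{1,R/N\}}{C_3\kappa^3c_0^4d_\kappa}\Big)^2,$$
$$A=\big\lceil C_2\kappa^2c_0^3\big(d_\kappa+\log(1/\delta)\big)\big\rceil,\qquad M=\lceil6\kappa KA\rceil.$$
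Here $C_2$ is a large absolute constant, and $C_3$ is a large absolute constant chosen after $C_2$.

**Algorithm 2 (audited elimination).** The state is $(V,g,r)$ with $g\in V\subseteq\mathcal H$. Initially $V=\mathcal H$ and $r=1$. There are $N$ epochs. In each, put $u=Kr$, $n=A/r$, and $S_h=\mathcal D(h,g)$. The epoch has two stages of $n$ rounds each. Throughout the epoch, query the first $M$ instances that fall in $\mathcal D(V)$, and predict every unqueried instance with $g$.

1. *Design stage.* Let $\hat\phi$ be the empirical distribution of the instances in this stage. Set $U=\{h\in\mathcal H:\hat\phi(S_h)\le2u\}$. Choose $k\le\kappa$ sets $S_1,\dots,S_k$, each of the form $S_f$ with $f\in\mathcal H$, such that
$$\hat\phi(S_i)\ge\frac u2\ \text{ for all }i,\qquad\text{every }h\in\mathcal H\setminus U\text{ has }\ \hat\phi(S_h\cap S_i)\ge\frac{\hat\phi(S_i)}{2\kappa}\ \text{ for some }i.\tag{6}$$
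If there is no such list, take $k=0$.
2. *Audit stage.* In addition, query the first $A$ instances in each $S_i$ and the first $M$ instances in $\mathcal D(U)$. Raise an *alarm* if some $S_i$ supplied $A$ examples and, on these, some $h\in\mathcal H$ has empirical error at least $3\tau$ below that of $g$.
3. *Update.* After an alarm, the new state is $(V,g,2r)$. Otherwise it is $(V',g',r/2)$, where $V'=\mathrm{Elim}(U,r/c_0)$ is computed from the audit stage and $g'\in V'$ is arbitrary. If more than $M$ instances of that stage fell in $\mathcal D(U)$, use $V'=U$ instead.

After the last epoch, predict with $g$.

An alarm requires $k\ge1$, hence $r\le2/K$. So $r$ is always a power of two not exceeding $1$, and $n$ is an integer. The set $U$ need not be contained in $V$, so a wrongly eliminated $h^*$ can return. The algorithm does not know $\phi$.

## IV. Analysis of Regret and Label Complexity

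We start with a standard localized concentration bound (cf. [22]) and its consequence for elimination. Both are proved in Appendix A.

**Lemma 1.** Let $\mathcal A$ be a class of events of VC dimension at most $v$, where $v\ge1$. Suppose each has probability at most $u$, and all lie in one event of probability at most $\vartheta u$, where $\vartheta\ge1$. Let $0<\varepsilon\le u$, $\ell>0$, and $n\ge Cu(v\log(e\vartheta)+\ell)/\varepsilon^2$. Then, with probability at least $1-e^{-\ell}$, the frequency of every event of $\mathcal A$ in $n$ i.i.d. samples is within $\varepsilon$ of its probability.

**Corollary 1.** Let $\theta(h^*)\le\theta$, $h^*\in V\subseteq B(h^*,u)$, and $0<\varepsilon\le u$. Take a block of $n\ge C_1u(\bar d+\ell)/\varepsilon^2$ fresh rounds. With probability at least $1-e^{-\ell}$, the set $\mathrm{Elim}(V,\varepsilon)$ contains $h^*$, and all its members have excess error at most $\varepsilon/2$.

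### A. Regret

**Theorem 1.** (a) Algorithm 1 has $\mathbb E[\mathrm{Reg}(T)]\le R$ for every $\mathbb P\in\mathcal P$. Here (3) is needed only for $h\in\mathcal H$.

(b) Algorithm 2 has $\mathbb E[\mathrm{Reg}(T)]\le R$ whenever $h^*\in\mathcal H$, (3) holds with $\alpha=1$, and (5) holds.

Part (a) is proved in Appendix B and part (b) in Appendix D.

### B. Label Complexity

The following bounds hold on every sample path.

**Theorem 2.** If $\alpha=1$, Algorithm 1 satisfies
$$Q(T)\le C\theta c_0^2\Big(\bar d+\log\frac{2T}R\Big)\log\frac{2T}R.$$
If $\alpha<1$ and $\Lambda=\bar d+\log(1+c_0R_0/R)$, it satisfies
$$Q(T)\le C_\alpha\theta\min\Big\{c_0^2\,\bar d\,(T/R)^{2-2\alpha},\ \ c_0^{\frac2{2-\alpha}}\,T^{\frac{2-2\alpha}{2-\alpha}}\Lambda^{\frac\alpha{2-\alpha}}\Big\}.$$

The proof is in Appendix B.

**Theorem 3.** Algorithm 2 satisfies
$$Q(T)\le C\kappa^4c_0^4\Big(d\log(\kappa c_0)+\log\Big(1+\frac{\log(2T/R)}R\Big)\Big)\log\frac{2T}R.$$
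In particular, if $\mathfrak s<\infty$, then $O(\log T\log\log T)$ labels give regret at most $1/2$ under Massart noise, for every marginal.

*Proof.* Each of the $N\le C\log(2T/R)$ epochs makes at most $2M+\kappa A\le C\kappa^2c_0A$ queries. Moreover $\log(1/\delta)\le Cd\log(\kappa c_0)+2\log(1+N/R)$. Substitute this into the definition of $A$. ∎

### C. Order Optimality

**Theorem 4.** Let $|\mathcal H|\ge3$. There are $c,T_0>0$ such that the following holds for all $T\ge T_0$ and $1/T\le R\le cT$. The numbers $c,T_0$ and the constants implicit in $\asymp$ depend only on $\mathcal H,\alpha,c_0,\theta$.

(a) If $\alpha<1$, then
$$Q^*(T,R)\asymp\begin{cases}T^{\frac{2-2\alpha}{2-\alpha}}\big(\log(eR_0/R)\big)^{\frac\alpha{2-\alpha}},&R\le R_0,\\[2pt](T/R)^{2-2\alpha},&R\ge R_0.\end{cases}$$

(b) If $\alpha=1$ and $\mathcal H$ is finite, then $Q^*(T,R)\asymp\log(T/R)$.

(c) If $\alpha=1$, $\mathcal H$ is infinite, and $\mathfrak s\le\theta$, then $Q^*(T,R)\asymp\log(T/R)\,\log\big(e+\frac{\log T}R\big)$.

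(d) If $\alpha=1$ and $\mathfrak s=\infty$, then $Q^*(T,R)\asymp\log^2(T/R)$.

The proof is in Appendix E. In (c), taking $\theta\ge\mathfrak s$ simply allows every marginal. The upper bound in (c) holds for all $\theta$ whenever $\mathfrak s<\infty$.

## V. Extensions and Discussions

### A. Homogeneous Linear Classification

Homogeneous linear separators in dimension $d\ge3$ have infinite star number. Under the uniform marginal they nevertheless admit the faster rate.

**Corollary 2.** Fix $d\ge2$ and $c_0\ge2$. For homogeneous linear separators under the uniform distribution on the sphere and Massart noise, the minimax label complexity at regret $1/2$ is $\Theta(\log T\log\log T)$.

*Proof.* Here $\theta(g)\le\pi\sqrt d$ for all $g$ [4]. Proposition 1 and Theorems 1 and 3 give the upper bound. For the lower bound, apply Lemma 4 of Appendix E to the separators whose normals lie at angles $\pi i/(2T)$ in a fixed plane. ∎

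### B. Logarithmic Regret

Theorems 6 and 7 of [1] state that RW-OLA has $O(\log T)$ label complexity and $O(\log T)$ regret under Massart noise. They assume that $\phi(\mathcal D(B(h^*,r)))/r$ is bounded above and below, which we read as a condition on $r\le1$. The two statements cannot both hold in that generality.

Take $\mathcal X=\{1,2,\dots\}$ with $\phi(\{j\})=2^{-j}$, and let $\mathcal H$ consist of the sets of size at most two. Let $h^*$ be the empty set or a singleton, and flip labels with probability $1/4$. The ratio above lies in $[1,2]$. Suppose a policy has regret $O(\log T)$ under each of these targets, even with target-dependent constants. By Lemma 3 of Appendix E, under $h^*=\emptyset$ it queries each fixed point at least $(\frac12-o(1))\log T$ times in expectation. Hence $\mathbb E[Q(T)]/\log T\to\infty$.

A bounded audit number supplies the missing condition. Under (5), Theorems 1 and 3 give regret $\log T$ with $O(\log T)$ labels.

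## VI. Conclusion

We have determined how the label complexity of online active learning depends on the horizon and the regret budget. When $\alpha=1$ and $\mathfrak s=\infty$, the proofs also identify the leading coefficient $\theta c_0^2$ up to an absolute constant. We do not claim optimal dependence on the other parameters in the remaining cases. In particular, the factor $\kappa^4c_0^4$ in Theorem 3 has not been optimized. Our regret guarantees use the assumed values of the model parameters, whereas that of OLA does not. Adaptation to unknown parameters and efficient implementation remain open.

## Appendix A: Proof of Lemma 1 and Corollary 1

Let $\Delta$ be the supremum over $\mathcal A$ of the absolute deviation. Let $m\le\vartheta u$ be the probability of the containing event, which we may assume is positive. We use two published inequalities.

The first is the maximal inequality [23, Corollary 5.1], specialized to a VC class of sets. If $w\in(0,m]$ bounds the probability of every member of $\mathcal A$, then
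$$\mathbb E\Delta\le C\Big(\sqrt{wv\log(em/w)/n}+v\log(em/w)/n\Big).$$
The second is Bousquet's inequality [24]. It implies that, with probability at least $1-e^{-\ell}$,
$$\Delta\le2\,\mathbb E\Delta+C\big(\sqrt{u\ell/n}+\ell/n\big).$$
Take $w=\min\{u,m\}$, so that $m/w\le\vartheta$. Since $\varepsilon\le u$, Lemma 1 follows.

For the corollary, $\hat\epsilon(h)-\hat\epsilon(h^*)$ is the difference between the frequencies of $\{h(X)\ne h^*(X)=Y\}$ and $\{h^*(X)\ne h(X)=Y\}$. As $h$ ranges over $B(h^*,u)$, each of these two classes satisfies Lemma 1 with $v=d$ and $\vartheta=\theta$. Apply the lemma with accuracy $\varepsilon/8$ and with $\ell+\log2$ in place of $\ell$. With probability at least $1-e^{-\ell}$,
$$|\hat\epsilon(h)-\hat\epsilon(h^*)-\mathcal E(h)|\le\varepsilon/4\quad\text{for all }h\in V.$$
As $\mathcal E\ge0$, the hypothesis $h^*$ survives. Every survivor has $\hat\epsilon(h)-\hat\epsilon(h^*)\le\varepsilon/4$, hence $\mathcal E(h)\le\varepsilon/2$. ∎

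We also use the Chernoff bounds. A binomial variable with mean at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/3}$. One with mean at least $2\mu$ falls below $\mu$ with probability at most $e^{-\mu/4}$.

In the regret proofs we continue the stream beyond $T$ so that all epochs are completed. This is harmless because every term of (4) is nonnegative.

## Appendix B: Proof of Theorem 1(a) and Theorem 2

*Regret.* Call $\mathcal H_j$ *accurate* if it contains $h^*$ and $\mathcal E\le\varepsilon_j$ on it. By (3), an accurate $\mathcal H_j$ lies in $B(h^*,r_j)$. The set $\mathcal H_0$ is accurate.

Say that epoch $j$ *fails* at the moment its $M_j$-th query is made, or at its end if $\mathcal H_{j+1}$ is not accurate. Given an accurate $\mathcal H_j$, the first kind of failure has probability at most $e^{-\theta r_jn_j/3}\le e^{-\ell_j}$. By Corollary 1, the probability that epoch $j$ is the first to fail is therefore at most $2e^{-\ell_j}\le4^{-(J-j)}$.

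Fix a round $t$ and condition on the earlier rounds.

- If no failure has occurred, the round has no regret when it lies in an epoch. It has expected regret at most $\varepsilon_J$ when it comes after the last epoch.
- If the first failure has occurred, in epoch $j$, then the predictor belongs to the accurate set $\mathcal H_j$. The expected regret of the round is at most $\varepsilon_j$.

Thus
$$\mathbb E[\mathrm{Reg}(T)]\le T\Big(\varepsilon_J+\sum_{j<J}\varepsilon_j4^{-(J-j)}\Big)\le2T\varepsilon_J\le R.$$

*Labels.* We have $M_j\le3\theta r_jn_j\le C\theta c_0^2\varepsilon_j^{2\alpha-2}(\bar d+J-j)$. For $\alpha=1$, summing over $j<J$ gives the claim.

Let $\alpha<1$. Since $\sum_{i\ge0}(1+i)2^{-(2-2\alpha)i}<\infty$, every $k<J$ satisfies
$$\sum_{j\le k}M_j\le C_\alpha\theta c_0^2\,\varepsilon_k^{2\alpha-2}(\bar d+J-k).\tag{7}$$
Taking $k=J-1$ gives the first term of the minimum.

For the second term, put $\varepsilon_*=(c_0\Lambda/T)^{1/(2-\alpha)}$. The claimed bound is $C_\alpha\Psi$, where
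$$\Psi=\theta c_0T\varepsilon_*^\alpha=\theta c_0^2\Lambda\varepsilon_*^{2\alpha-2}.$$
If $\varepsilon_*>1$, then $Q(T)\le T\le\Psi$. Otherwise let $k$ be the largest index below $J$ with $\varepsilon_k\ge\varepsilon_*$. Either $J-k=1$, or $\varepsilon_k<2\varepsilon_*$ and
$$J-k\le\log_2(8T\varepsilon_*/R)\le\log_2(8c_0\Lambda R_0/R)\le C\Lambda.$$
By (7), the epochs $j\le k$ use at most $C_\alpha\Psi$ labels. An epoch $j>k$ that starts within the horizon has $n_j\le4n_{j-1}\le4T$ and $\varepsilon_j<\varepsilon_*$. These epochs together use at most $12\theta c_0T\sum_{k<j<J}\varepsilon_j^\alpha\le C_\alpha\Psi$ labels. ∎

## Appendix C: Proof of Proposition 1

*Finite star number.* Fix $g$ and $r$, and write $S_h=\mathcal D(h,g)$. We choose the $f_j$ greedily. Given $f_1,\dots,f_{j-1}$, call $h$ *uncovered* if
$$\phi(S_h)\ge r\quad\text{and}\quad\phi(S_h\cap S_{f_i})<\phi(S_{f_i})/(2\mathfrak s)\ \text{ for all }i<j.$$
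If no hypothesis is uncovered, stop. Otherwise choose an uncovered $f_j$ for which $\phi(S_{f_j})$ is at most twice the infimum of $\phi(S_h)$ over uncovered $h$.

Suppose that $\mathfrak s+1$ hypotheses are chosen. For $i<j$, the hypothesis $f_j$ was already uncovered at step $i$, so $\phi(S_{f_i})\le2\phi(S_{f_j})$. Hence
$$\phi(S_{f_i}\cap S_{f_j})<\min\{\phi(S_{f_i}),\phi(S_{f_j})\}/\mathfrak s.$$
Each $S_{f_i}$ therefore contains a point $x_i$ outside the other $\mathfrak s$ sets. These points, with $g,f_1,\dots,f_{\mathfrak s+1}$, form a star of size $\mathfrak s+1$, a contradiction. So the procedure stops with at most $\mathfrak s$ hypotheses, and $\sigma\le2\mathfrak s$.

*Linear separators.* We may replace $X$ by a standard Gaussian vector and assume that $g$ has normal $e_1$. If $r>1$, use the empty list. Otherwise let $a=\pi r$.

For a unit vector $v\perp e_1$ and $b\in(0,\pi]$, let $S_{v,b}$ be the region where $g$ differs from the separator with normal $e_1\cos b+v\sin b$. This region has measure $b/\pi$ and increases with $b$, up to null sets. Our list consists of the two separators corresponding to $S_{\pm e_2,a}$.

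Any $h$ with $\rho(h,g)\ge r$ has $S_h\supseteq S_{v,a}$, up to a null set, for some $v$. Choose $v'\in\{\pm e_2\}$ with $\langle v,v'\rangle\ge0$. The case $a=\pi$ is trivial, so let $a<\pi$.

Let $\zeta=\langle e_1,X\rangle$, and let $F$ be the standard normal distribution function. Given $\zeta$, each of $S_{v,a}$ and $S_{v',a}$ has probability $F(-|\zeta|\cot a)$. They are tail events, on the same side, of two nonnegatively correlated standard Gaussians. By Slepian's inequality, the probability of their intersection is at least the product of their probabilities. Since $|\zeta|\cot a\le1$ whenever $|\zeta|\le a$,
$$\phi(S_{v,a}\cap S_{v',a})\ge F(-1)^2\,\Pr(|\zeta|\le a)\ge a/C.$$
As $\phi(S_{v',a})=a/\pi$, the claim follows. ∎

## Appendix D: Proof of Theorem 1(b)

Call a state $(V,g,r)$ *sound* if $h^*\in V\subseteq B(h^*,r)$. The initial state is sound. The next lemma applies to unsound states as well.

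**Lemma 2.** Condition on the history before an epoch. Let $W=\max\{1,\sup_{h\in U}\rho(h,g)/u\}$. There is an event $G$ with
$$\Pr(G^c)\le\delta,\qquad\mathbb E[W^2\mathbb 1_{G^c}]\le17\delta,$$
on which the following hold:

(i) if an alarm is raised, then $\rho(g,h^*)>2r$;

(ii) if no alarm is raised, then the next state is sound.

*Proof.* **Design stage.** Let $\xi=1/(20\kappa)\le1/40$. For $j\ge0$, let $F_j$ be the event that
$$|\hat\phi(S_f\cap S_h)-\phi(S_f\cap S_h)|\le\xi2^{j-1}u\quad\text{for all }f\in B(g,2^ju),\ h\in\mathcal H.$$
These intersections form a class of VC dimension at most $Cd$. Each has measure at most $2^ju$. All lie in $\mathcal D(B(g,2^ju))$, which has measure at most $\kappa2^ju$. Since $n2^ju=2^jKA$, Lemma 1 gives $\Pr(F_j^c)\le8^{-j}\delta/4$ when $C_2$ is large.

So $F_\infty=\bigcap_jF_j$ has probability at least $1-\delta/2$. On $F_\infty$,
$$|\hat\phi(S_f\cap S_h)-\phi(S_f\cap S_h)|\le\xi\max\{u,\phi(S_f)\}\quad\text{for all }f,h\in\mathcal H.\tag{8}$$
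Taking $f=h$ in (8) shows that $B(g,u)\subseteq U\subseteq B(g,3u)$.

On $F_\infty$ a list satisfying (6) exists. Indeed, take the sets $S_i$ supplied by Definition 1 at radius $u$. They have $\hat\phi(S_i)\ge(1-\xi)u\ge u/2$. Any $h\notin U$ has $\rho(h,g)>u$, so for some $i$,
$$\hat\phi(S_h\cap S_i)\ge\Big(\frac1\kappa-\xi\Big)\phi(S_i)\ge\frac{19}{20\kappa}\cdot\frac{\hat\phi(S_i)}{1+\xi}\ge\frac{\hat\phi(S_i)}{2\kappa}.$$

Now consider the list that the algorithm actually chooses. By (6) and (8),
$$\phi(S_i)\ge2u/5\quad\text{for all }i.\tag{9}$$
Hence the right side of (8), for $S_f=S_i$, is at most $\phi(S_i)/(8\kappa)$. In particular $\hat\phi(S_i)\ge\frac34\phi(S_i)$. If $h^*\notin U$, then for some $i$,
$$\phi(S_{h^*}\cap S_i)\ge\frac{\hat\phi(S_i)}{2\kappa}-\frac{\phi(S_i)}{8\kappa}\ge\frac{\phi(S_i)}{4\kappa}.\tag{10}$$

**Audit stage.** Condition on a design stage in $F_\infty$. For large $C_2$, each of the following four statements fails with probability at most $\delta/8$.

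1. Every $S_i$ receives at least $A$ instances. By (9), each expected count is at least $2KA/5\ge2A$. Use the Chernoff bound and a union bound over $i\le\kappa$.
2. For every $S_i$ that supplies $A$ examples, the empirical errors of all hypotheses on them are within $\tau/2$ of their error rates conditional on $X\in S_i$. The first $A$ arrivals in $S_i$, in the continued stream, are i.i.d. from the conditional law. Use Lemma 1 with its parameters $u$ and $\vartheta$ equal to $1$, the identity $1/\tau=16\kappa c_0$, and a union bound.
3. At most $M$ instances fall in $\mathcal D(U)$. The expected count is at most $3\kappa un\le M/2$.
4. If $h^*\in U$, then $h^*\in\mathrm{Elim}(U,r/c_0)\subseteq B(h^*,r/2)$. In this case $U\subseteq B(h^*,6u)$. Apply Corollary 1, with $\kappa$ in place of $\theta$, and then (3). The sample size condition is $A\ge6C_1Kc_0^2(d_\kappa+\log(8/\delta))$.

Let $G$ be the event that $F_\infty$ and these four statements hold. Then $\Pr(G^c)\le\delta$.

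Let $e_i$ be the excess error of $g$ conditional on $X\in S_i$. The Massart condition gives
$$\frac{\phi(S_{h^*}\cap S_i)}{c_0\,\phi(S_i)}\le e_i\le\frac{\phi(S_{h^*}\cap S_i)}{\phi(S_i)}.$$
The Bayes classifier $h^*$ is also optimal under the conditional law. So on $G$, the empirical gap between $g$ and the best hypothesis on $S_i$ is within $\tau$ of $e_i$.

If $\rho(g,h^*)\le2r$, then (9) gives $e_i\le5/K=\tau$ for all $i$, and no alarm is raised. This proves (i).

If $h^*\notin U$, then (10) gives $e_i\ge1/(4\kappa c_0)=4\tau$ for some $i$, and an alarm is raised. So without an alarm we have $h^*\in U$, and statements 3 and 4 prove (ii).

**The size of $U$ on failure.** Suppose some $h\in U$ has $2^{j-1}u<\rho(h,g)\le2^ju$ with $j\ge3$. Then $F_j$ fails, since otherwise $\hat\phi(S_h)\ge(1-\xi)2^{j-1}u>2u$. Therefore $W^2\le16+\sum_{j\ge3}4^j\mathbb 1_{F_j^c}$, and
$$\mathbb E[W^2\mathbb 1_{G^c}]\le16\delta+\frac\delta4\sum_{j\ge3}2^{-j}\le17\delta.\qquad∎$$

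*Two potentials.* For a state $(V,g,r)$ define
$$b=\max\{1,\rho(g,h^*)/r\},\qquad Z=b\cdot\mathbb 1[\text{the state is not sound}],\qquad\Phi=rb^2.$$
A sound state has $b=1$. Every state has $\rho(g,h^*)\le\Phi$. Primes denote values in the next state.

On $G$, both $Z$ and $\Phi$ are at least halved. Without an alarm, (ii) gives $Z'=0$ and $\Phi'=r/2\le\Phi/2$. With an alarm, (i) gives $b>2$. Then $Z=b$, $b'=b/2$, and $r'=2r$, so $Z'\le Z/2$ and $\Phi'=\Phi/2$.

We also need bounds that hold off $G$. After an alarm, $b'\le b$ and $r'=2r$. Without an alarm, $g'\in U$ and $r'=r/2$, so $b'\le2(b+KW)$. Using $b\le Z+1$ and $b+KW\le2KWb$, in both cases
$$Z'\le2Z+4KW,\qquad\Phi'\le8K^2W^2\Phi.$$
For large $C_3$ we have $\delta\le1/(544K^2)$. Lemma 2 and $W\le W^2$ then yield, conditionally on the past,
$$\mathbb E[Z']\le\big(\tfrac12+2\delta\big)Z+68K\delta\le\tfrac34Z+68K\delta,$$
$$\mathbb E[\Phi']\le\big(\tfrac12+136K^2\delta\big)\Phi\le\tfrac34\Phi.$$
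Let $Z_i$ and $\Phi_i$ be the values after $i$ epochs. Since $Z_0=0$ and $\Phi_0=1$,
$$\mathbb E[Z_i]\le272K\delta,\qquad\mathbb E[\Phi_i]\le(3/4)^i.\tag{11}$$

*Regret.* An epoch that starts in an unsound state has conditional expected regret at most $2n\rho(g,h^*)\le2AZ$.

In a sound state, $g=h^*$ outside $\mathcal D(V)$. A round can then incur regret only if $M$ earlier instances of the epoch fell in $\mathcal D(V)$. The expected count over the epoch is at most $2n\kappa r=2\kappa A\le M/2$, so this has probability at most $e^{-M/6}\le\delta$. The current instance is independent of the earlier ones, and $\rho(g,h^*)\le r$. The epoch therefore has conditional expected regret at most $2nr\delta=2A\delta$.

The rounds after the last epoch contribute at most $T\,\mathbb E[\Phi_N]$. By (11),
$$\mathbb E[\mathrm{Reg}(T)]\le2AN(272K+1)\delta+T(3/4)^N\le600KAN\delta+R/2.$$
Finally, $(1+\log(1/\delta))\delta\le2\sqrt\delta$, so $A\delta\le4C_2\kappa^2c_0^3d_\kappa\sqrt\delta$. By the definitions of $K$ and $\delta$, the first term is at most $192000\,(C_2/C_3)R$. This is at most $R/2$ for large $C_3$. ∎

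## Appendix E: Proof of Theorem 4

### Upper bounds

Parts (a) and (d) follow from Theorems 1(a) and 2. Part (c) follows from Theorems 1(b) and 3 with $\kappa=2\mathfrak s$.

For (b), partition $\mathcal X$ into at most $2^{|\mathcal H|}$ cells on which every hypothesis is constant. In each cell, query the first $m=\lceil2c_0^2\log(T/R)\rceil$ instances and afterwards predict their majority label. By Hoeffding's inequality, this label differs from that of $h^*$ with probability at most $e^{-m/(2c_0^2)}\le R/T$. So the regret is at most $R$.

### Two lemmas

Write $\mathrm{kl}$ for the relative entropy of two Bernoulli laws. Since $\mathrm{kl}(a,a')\ge a\log(1/a')-\log2$,
$$\mathrm{kl}(a,a')\ge\frac12\log\frac1{4a'}\quad\text{whenever }a\ge\frac12.\tag{12}$$

**Lemma 3.** Let $\mathbb P$ and $\mathbb P'$ have the same marginal, with an atom $x$ of mass $p$. Suppose their conditional label laws agree except at $x$, where $\eta(x)$ is $(1+\gamma)/2$ under one and $(1-\gamma)/2$ under the other, with $0<\gamma\le1/2$. If a policy has expected regret at most $R$ under both, then its number $Q_x$ of queries at $x$ satisfies
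$$\mathbb E_{\mathbb P}[Q_x]\ge\min\Big\{\frac{Tp}4,\ \frac1{8\gamma^2}\log\frac{Tp\gamma}{4R}\Big\}.$$

*Proof.* We may assume $\mathbb E_{\mathbb P}[Q_x]\le Tp/4$ and $R\le Tp\gamma/4$. Let $y$ be the Bayes label of $x$ under $\mathbb P$. Put
$$a=\frac1T\sum_t\mathbb P(\upsilon_t=0,\ \lambda_t=y\mid X_t=x),$$
and define $a'$ in the same way under $\mathbb P'$. By (4),
$$1-a\le\frac{\mathbb E_{\mathbb P}[Q_x]}{Tp}+\frac R{Tp\gamma}\le\frac12,\qquad a'\le\frac R{Tp\gamma}.$$
Each query at $x$ contributes $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$ to the relative entropy between the two laws of the observed history. Nothing else contributes. The instance $X_t$ is independent of the earlier history. The chain rule, data processing, and joint convexity of $\mathrm{kl}$ therefore give $\mathrm{kl}(a,a')\le4\gamma^2\mathbb E_{\mathbb P}[Q_x]$. Now apply (12). ∎

**Lemma 4.** Let $T$ exceed a large absolute constant, and let $1/T\le R\le e^{-14}\log T$. Suppose that, under a marginal $\phi$, hypotheses $f_1,\dots,f_{2T}$ satisfy $\rho(f_i,f_j)=|i-j|/(2T)$. Let $\mathbb P_i$ label the instances by $f_i$ and flip each label with probability $1/4$. If a policy has expected regret at most $R$ and at most $Q$ expected queries under every $\mathbb P_i$, then
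$$Q\ge\frac1{40}\log T\cdot\log\frac{\log T}{32R}.$$

*Proof.* The right side is less than $\log^2T$, so we may assume $Q\le\log^2T$. Define
$$q_t=\frac1T\sum_{i=1}^T\mathbb P_i(\upsilon_t=1),\qquad z_t=\frac1T\sum_{i=1}^{2T}\mathbb P_i\big(\upsilon_t=0,\ \lambda_t\ne f_i(X_t)\big).$$
Then $\sum_tq_t\le Q$, and $\sum_tz_t\le4R$ by (4).

Let $w=k/(2T)$ for an integer $1\le k\le T$, and suppose $w\ge4q_t$. We claim that
$$z_t\ge\frac w4e^{-2tw}.\tag{13}$$
We may assume $z_t\le w/4$. The set $I_i=\mathcal D(f_i,f_{i+k})$ has measure $w$. Put
$$a=\frac1T\sum_{i=1}^T\mathbb P_i\big(\upsilon_t=0,\ \lambda_t=f_i(X_t)\mid X_t\in I_i\big),$$
and define $a'$ by replacing $\mathbb P_i$ with $\mathbb P_{i+k}$ while keeping the same events. Then $a\ge1-(q_t+z_t)/w\ge1/2$ and $a'\le z_t/w$.

Even if all labels were revealed, the relative entropy between the histories before round $t$ under $\mathbb P_i$ and $\mathbb P_{i+k}$ would be at most $tw\,\mathrm{kl}(3/4,1/4)\le tw$. Data processing and convexity give $\mathrm{kl}(a,a')\le tw$. Now (12) proves (13).

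Let $L=\max\{1,4Q/\log T\}$, so $L\le4\log T$. Call a round $t\in[\sqrt T,T]$ *quiet* if $q_t\le L/t$. The sum of $1/t$ over this range is at least $\frac38\log T$. The rounds that are not quiet contribute at most $Q/L\le\frac14\log T$ to it. So the quiet rounds contribute at least $\frac18\log T$.

For a quiet $t$, choose a multiple $w$ of $1/(2T)$ in $[4L/t,5L/t]$. Then $w\le1/2$ for large $T$, and (13) gives $z_t\ge e^{-10L}/t$. Summing over quiet rounds,
$$4R\ge\tfrac18e^{-10L}\log T.$$
Hence $L\ge\frac1{10}\log\frac{\log T}{32R}>1$. It follows that $L=4Q/\log T$, which proves the lemma. ∎

### Lower bounds

We use the following observation. For a discrete marginal, an atom of $\mathcal D(B(g,r))$ has mass at most $r$, whatever the class $\mathcal H$.

**Part (a).** Three distinct hypotheses cannot be pairwise complementary. So two hypotheses agree at some point $x_0$ and differ at some point $x_1$.

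For small $\varepsilon$, give $x_1$ mass $p=\varepsilon^\alpha\le1/2$ and $\eta(x_1)=(1\pm\gamma)/2$, where $\gamma=\varepsilon^{1-\alpha}\le1/2$. Give $x_0$ the remaining mass and the common label, without noise.

A classifier that is wrong only at $x_1$ has $\rho=\mathcal E^\alpha$. One that is wrong at $x_0$ has $\mathcal E\ge1/2$. Since $c_0\ge2$, condition (3) holds. By the observation, $\theta(h^*)\le2$. Both distributions are thus in $\mathcal P$, and Lemma 3 gives
$$Q^*(T,R)\ge\min\Big\{\frac{T\varepsilon^\alpha}4,\ \frac{\varepsilon^{2\alpha-2}}8\log\frac{T\varepsilon}{4R}\Big\}.$$

- If $R\ge R_0$, take $\varepsilon=4eR/T$. Then $T\varepsilon^{2-\alpha}\ge1$, so the minimum is at least $\varepsilon^{2\alpha-2}/8$.
- If $R<R_0$, let $L=\log(eR_0/R)$ and take $\varepsilon=4e(L/T)^{1/(2-\alpha)}$. Then $T\varepsilon^{2-\alpha}\ge L$ and $\log(T\varepsilon/(4R))\ge L$. The minimum is at least $L\varepsilon^{2\alpha-2}/8$, which has order $T^{\frac{2-2\alpha}{2-\alpha}}L^{\frac\alpha{2-\alpha}}$.

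In both cases $\varepsilon$ is small enough when $c$ is small and $T_0$ is large.

**Part (b).** Put all the mass on one point of $\mathcal D(\mathcal H)$ and take $\gamma=1/2$. Lemma 3 gives
$$Q^*(T,R)\ge\min\Big\{\frac T4,\ \frac12\log\frac T{8R}\Big\}\asymp\log\frac TR.$$
This bound also holds for infinite $\mathcal H$.

**Part (c).** If $R>e^{-14}\log T$, the bound in (b) has the required order. Otherwise we build the hypotheses needed in Lemma 4, following the Ramsey argument of [21].

Start with $V_0=\mathcal H$. Given an infinite $V_{i-1}$, choose $x_i\in\mathcal D(V_{i-1})$ and split $V_{i-1}$ by the label at $x_i$. Let $V_i$ be an infinite part, and pick $f_i$ from the other part. After $m$ steps choose $g\in V_m$. Then $f_i(x_j)=g(x_j)$ for $j<i$, and $f_i(x_i)\ne g(x_i)$.

Color each pair $i<j$ according to whether $f_i(x_j)=g(x_j)$. A monochromatic set in the color "equal" is a star, so it has size at most $\mathfrak s$. For large $m$, Ramsey's theorem therefore gives $2T$ indices whose pairs all have the other color. After renumbering, $f_i(x_j)\ne g(x_j)$ if and only if $j\ge i$.

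Under the uniform distribution on these $2T$ points, $\rho(f_i,f_j)=|i-j|/(2T)$. Each $\mathbb P_i$ of Lemma 4 is in $\mathcal P$, because $\theta(f_i)\le\mathfrak s\le\theta$ and $c_0\ge2$. In the present range $\log(T/R)\asymp\log T$, so Lemma 4 gives the claim.

**Part (d).** Let $\Gamma=T/\max\{R,1\}$. It is large when $c$ is small and $T_0$ is large, and $\log\Gamma\ge\frac12\log(T/R)$.

Take a star of size $k=\lceil\frac\theta8\log\Gamma\rceil$, with points $x_j$ and hypotheses $h_0,\dots,h_k$. Give $x_j$ a mass $p_j$ proportional to $(1-1/\theta)^{j-1}$. Then $\sum_{i\ge j}p_i\le\theta p_j$. By the observation, $\theta(g)\le\theta$ for every $g\in\mathcal H$. Also,
$$p_j\ge\theta^{-1}e^{-2(j-1)/\theta}\ge\theta^{-1}\Gamma^{-1/4}\ge\Gamma^{-1/2}.$$
For $0\le j\le k$, let $\mathbb P_j\in\mathcal P$ have Bayes classifier $h_j$ and $|2\eta-1|\equiv1/c_0$. Apply Lemma 3 to $\mathbb P_0$ and $\mathbb P_j$. For large $\Gamma$,
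$$\mathbb E_{\mathbb P_0}[Q_{x_j}]\ge\min\Big\{\frac{\Gamma^{1/2}}4,\ \frac{c_0^2}8\log\frac{\Gamma^{1/2}}{4c_0}\Big\}\ge\frac{c_0^2}{32}\log\Gamma.$$
Summing over $j=1,\dots,k$ gives $Q^*(T,R)\ge\theta c_0^2\log^2(T/R)/1024$. ∎
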